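# STOCHASTIC OPTIMIZATION PROBLEMS WITH MOMENT INFORMATION COLLECTED IN ROUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how much moment information is needed to make the minimax approach to convex stochastic programming accurate. A deterministic method asks, in several rounds, for exact generalized moments of an unknown distribution on $[0,1]^m$. The answers must determine the expectation of every convex 1-Lipschitz function to within $\varepsilon$. For fixed $m$, the optimal number of moments is shown to be of exact order $\varepsilon^{-m/2}$. This order is attained in $\lceil\log_2(m+2)\rceil$ rounds, whatever the accuracy. Any method with fewer than $\log_3 m$ rounds needs polynomially more moments.

## 1. INTRODUCTION

Consider the minimization of

$$T(x)=\int_Y v(x,y)\,dH(y),\qquad x\in X, \tag{1}$$

where $Y=[0,1]^m$ and each $v(x,\cdot)$ belongs to the class $\mathcal F$ of convex functions with Euclidean Lipschitz constant at most 1. We regard these functions as defined on all of $R^m$, to which they can always be extended. Up to scaling, two-stage linear programs with complete recourse and a bounded random right-hand side are of this kind.

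Suppose that the distribution $H$ is known only through generalized moments

$$\int_Y q^k(y)\,dH(y),\qquad k=\overline{1,l}, \tag{2}$$

and let $K$ be the set of distributions consistent with this information. Ermoliev, Gaivoronski and Nedeva [1] developed duality relations and numerical methods for minimizing

$$\sup_{H'\in K}\int_Y v(x,y)\,dH'(y). \tag{3}$$

They take the functions $q^k$ as given. We ask how many functions are needed to make (3) close to (1), and how often their choice must be revised in the light of earlier answers.

An *$r$-round method* is a deterministic rule which, in each of $r$ rounds, names some bounded Borel functions and receives their exact integrals (2). The functions may depend on the answers of earlier rounds. The method has *accuracy* $\varepsilon$ if any two distributions giving the same answers satisfy

$$\Delta(H,H')=\sup_{f\in\mathcal F}\Big|\int f\,d(H-H')\Big|\le\varepsilon. \tag{4}$$

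Let $l_r(\varepsilon)$ be the smallest worst-case total number of functions used by such a method. Only information is counted, not the work needed to choose the functions.

Under (4), a minimizer of (3) is $\varepsilon$-optimal for (1), for every admissible $v$. Conversely, suppose that some $f$ violates (4), and let $\bar f$ be the mean of its two expectations. For $X=[0,1]$ and $v(x,y)=x(f(y)-\bar f)$, every decision loses more than $\varepsilon/4$ under $H$ or under $H'$. Thus, up to a factor 4, condition (4) is necessary for any decision rule if the information is to serve all problems (1).

We prove the following estimates for small $\varepsilon$. Here and below, $c$ and $C$ denote positive constants depending only on $m$ and $r$.

$$l_r(\varepsilon)\ge c\,\varepsilon^{-m/2}\ \text{ for all } r,\qquad l_r(\varepsilon)\le C\varepsilon^{-m/2}\ \text{ if } 2^r\ge m+2, \tag{5}$$

$$l_r(\varepsilon)\le C\,\varepsilon^{-\max\left\{\frac m2,\ \frac{m-1}{2(1-2^{-r})}\right\}}\ln^C(1/\varepsilon),\qquad r\ge2, \tag{6}$$

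$$l_r(\varepsilon)\ge c\,\varepsilon^{-\frac{m-1}{2(1-3^{-r})}}\big/\ln(1/\varepsilon),\qquad m\ge2. \tag{7}$$

The exponent in (7) exceeds $m/2$ when $3^r<m$. Hence the least number of rounds $r(m)$ that gives the optimal order $\varepsilon^{-m/2}$ satisfies

$$\log_3 m\le r(m)\le\lceil\log_2(m+2)\rceil. \tag{8}$$

No regularity of $H$ is assumed. The gap between the bases 2 and 3 is not closed here.

Limits of prescribed moment information in particular decision problems are examined in [2,3]. The closest work known to us is that of Gopalan et al. [4], which treats one round with $m=1$ and obtains the order $\varepsilon^{-2/3}$ up to logarithms. The width estimates of Siegel and Xu [5] imply that one round needs at least $c\,\varepsilon^{-2m/3}$ moments in dimension $m$. The order $\varepsilon^{-m/2}$ is known for quadrature of convex functions under the uniform distribution [6]. Partition and quantization schemes [7,8] start from a known distribution. The trade-off between rounds and linear measurements has been studied for sparse recovery [9].

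Section 2 shows how to group small cubes so that one grouping suits all convex functions. Section 3 uses this to construct algorithms. Section 4 gives tools for changing a distribution without changing its moments, and Section 5 derives the lower bounds.

## 2. GROUPING WITH RESPECT TO CONVEX FUNCTIONS

In what follows a *body* is a compact convex set with interior points which is symmetric about the origin. Put $Q=[-1,1]^m$, and let $|A|$ denote the volume of a set $A$. For a convex function $f$ and a body $B$, set

$$f[y,z]=f(y+z)+f(y-z)-2f(y),\qquad \omega_f(y,B)=\max_{z\in B}f[y,z].$$

The function $f[y,\cdot]$ is even, convex and nonnegative. If $g$ is obtained from $f$ by subtracting a supporting affine function at $y$, then $0\le g\le\omega_f(y,B)$ on $y+B$. Therefore

$$\omega_f(y',B')\le2\omega_f(y,B)\quad\text{if }y'+B'\subset y+B. \tag{9}$$

Let $\Phi$ be $f$ or $f+|y|^2$, where $f\in\mathcal F$. For any fixed $R$ and all $h\le R$,

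$$\int_{|y|\le R}\omega_\Phi(y,hQ)\,dy\le C_Rh^2. \tag{10}$$

Indeed, the maximum defining $\omega_\Phi$ is attained at a vertex $he$ of $hQ$. On a segment parallel to $e$, the integral of $\Phi[y,he]$ is at most $|he|^2$ times the increase of the slope of $\Phi$ over the segment extended by $|he|$ at both ends.

If $y_j\in Y$ are distinct points of a cubic lattice of mesh $h\le1$ and $\Lambda$ is fixed, then (9) and (10) give

$$\sum_j\omega_\Phi(y_j,\Lambda hQ)\le C_\Lambda h^{2-m}. \tag{11}$$

Now let $\Phi=\varphi+|y|^2$ with $\varphi\in\mathcal F$, and consider the bodies

$$M(y,t)=\{z:\Phi[y,z]\le t\},\qquad t>0.$$

They lie in the ball of radius $\sqrt t$ and are a version of Macbeath regions [10]. They have the usual comparison property:

$$\tfrac14M(y,t)\subset M(y',t)\subset4M(y,t)\quad\text{if }y'\in y+\tfrac1{16}M(y,t). \tag{12}$$

To see this, subtract from $\Phi$ a supporting function at $y$. The difference lies in $[0,t/2]$ on $y+\frac12M(y,t)$. This proves the left inclusion whenever $y'\in y+\frac14M(y,t)$. Under the assumption of (12) we then have $y\in y'+\frac14M(y',t)$, so the two points can be exchanged.

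Fix $a=1/(32(17+36m))$ and $\Lambda=32/a$. The next lemma counts regions through the volumes of their polars, an idea due to Arya, da Fonseca and Mount [11].

**Lemma 1.** *Assume that $t\le C$, that $y_1,\dots,y_N\in Y$, and that the sets $y_i+aM(y_i,t)$ are disjoint. Let $U$ be their union. Then $N\le C|U|^{1/2}t^{-m/2}$.*

**Proof.** Write $M_i=M(y_i,t)$. Let $M_i^\circ$ be its polar and $\|\cdot\|_i$ the norm with unit ball $M_i$. The $t$-subdifferential

$$S_i=\{p:\Phi(y_i+z)\ge\Phi(y_i)+\langle p,z\rangle-t\ \text{ for all }z\}$$

lies in a ball of radius $C$ about the origin. Its support function is $\inf_{s>0}(\Phi(y_i+sz)-\Phi(y_i)+t)/s$; see [12, Section 23].

Let $g$ be $\Phi$ minus a supporting function at $y_i$, and let $\|z\|_i=1$. Then $g(y_i+z)+g(y_i-z)=t$. Considering $s\le1$ and $s\ge1$ separately, we get $(g(y_i+sz)+t)/s\ge g(y_i+z)$. Adding the same inequality for $-z$ shows that $S_i-S_i\supset tM_i^\circ$. By John's ellipsoid theorem, $S_i$ contains a set $p_i+\frac t{2m}M_i^\circ$. Put $P_i=p_i+\frac t{4m}M_i^\circ$.

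If $p\in P_i\cap P_j$, then

$$\Phi(y_j)\ge\Phi(y_i)+\langle p,y_j-y_i\rangle+\tfrac t{4m}\|y_j-y_i\|_i-t,$$

$$\Phi(y_i)\ge\Phi(y_j)+\langle p,y_i-y_j\rangle-t.$$

Hence $\|y_j-y_i\|_i\le8m$.

Suppose that $p\in P_i$ for all $i\in I$, and let $M_*=\bigcap_{i\in I}M_i$. The differences of the points $y_i$, $i\in I$, lie in $16mM_*$, while the sets $y_i+aM_*$ are disjoint. Comparing volumes, $I$ has at most $(1+16m/a)^m$ elements. Thus $\sum_i|P_i|\le C$.

John's theorem also gives $|M_i||M_i^\circ|\ge c$, so $\sum_i|M_i|^{-1}\le Ct^{-m}$. Since $\sum_i|M_i|=a^{-m}|U|$, the Cauchy–Schwarz inequality completes the proof. ∎

**Theorem 1.** *Assume that*

1. *$Y_j\subset Y$ are distinct cubes of a grid of mesh $h\le1$, with centers $y_j$ and weights $\pi_j\ge0$.*
2. *$0<\varepsilon\le1$, and $\rho$ is a positive continuous function on $[\varepsilon,\infty)$.*

*Then there are numbers $t_j\ge\varepsilon$ and a partition of the cubes into groups $G$ with the following properties.*

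1. *$t_j-\varepsilon\le Ch$ and $\sum_j(t_j-\varepsilon)\le Ch^{2-m}$.*
2. *Each group has a level $t_G\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$, with $t_G\le t_j<2t_G$ for $j\in G$. There are at most $C\varepsilon^{-m/2}$ groups of level $\varepsilon$, and at most $Ch\,t^{-(m+1)/2}$ groups of each level $t\ge2\varepsilon$.*
3. *The cubes of each group lie in a translate $y_G+B_G$ of a body, and for all $f\in\mathcal F$*

$$\sum_G\sum_{j\in G}\pi_j\rho(t_j)\,\omega_f(y_G,2mB_G)\le C\sum_j\pi_j\rho(t_j)\,t_j. \tag{13}$$

**Proof**

1\. We first find a function which is the worst case for its own regions. The set $\mathcal F_0=\{f\in\mathcal F:f(0)=0\}$ is convex, and it is compact under locally uniform convergence. For $\varphi,f\in\mathcal F_0$ and $\Phi=\varphi+|y|^2$, define

$$t_j=\varepsilon+\omega_\Phi(y_j,\Lambda hQ),\qquad M_j=M(y_j,t_j),$$

$$J(\varphi,f)=\sum_j\frac{\pi_j\rho(t_j)}{|M_j|}\int_{M_j}f[y_j,z]\,dz.$$

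Property 1 holds for every $\varphi$, by the Lipschitz condition and (11).

All the $M_j$ lie in a fixed ball. If $t_j$, and $\Phi[y_j,\cdot]$ on this ball, change by at most $\gamma$, then each of the old and new bodies is contained in $1+2\gamma/\varepsilon$ times the other. Hence $J$ is jointly continuous.

We use Ky Fan's inequality [13]: if a continuous function $\Gamma(\varphi,f)$ of two points of a compact convex set is concave in $f$ and vanishes on the diagonal, then some $\varphi$ satisfies $\Gamma(\varphi,f)\le0$ for all $f$. Taking $\Gamma(\varphi,f)=J(\varphi,f)-J(\varphi,\varphi)$, we obtain a $\varphi$ for which

$$J(\varphi,f)\le J(\varphi,\varphi)\le\sum_j\pi_j\rho(t_j)t_j\qquad\text{for all }f\in\mathcal F. \tag{14}$$

This $\varphi$ is now fixed.

2\. Fix a level $t$, write $M(y)=M(y,t)$, and consider the indices with $t\le t_j<2t$. Among them choose a maximal family $I$ for which the sets $y_i+aM(y_i)$ are disjoint. Assign each $j$ to an $i\in I$ whose set meets $y_j+aM(y_j)$. The indices assigned to $i$ form a group $G$.

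Applying (12) at a common point, we see that each of $M(y_i)$ and $M(y_j)$ lies in 16 times the other. Hence $y_j-y_i\in17aM(y_i)$. Moreover,

$$\Lambda hQ\subset M_j\subset2M(y_j)\subset32M(y_i).$$

Thus $Y_j\subset y_G+B_G$, where $y_G=y_i$ and $B_G=18aM(y_i)$. By the choice of $a$,

$$y_G+2mB_G\subset y_j+16(17+36m)a\,M(y_j)\subset y_j+\tfrac12M_j.$$

For $z\in\frac12M_j$, Jensen's inequality on $z+\frac12M_j$ bounds $f[y_j,z]$ by $2^m$ times the mean of $f[y_j,\cdot]$ over $M_j$. Together with (9) and (14), this proves (13).

3\. Apply Lemma 1 to the family $I$. We always have $|U|\le C$, which gives the count at level $\varepsilon$.

If $t\ge2\varepsilon$, then for each $i\in I$ there is a $z\in\Lambda hQ$ with $\Phi[y_i,z]\ge t/2$. Hence $3z\notin M(y_i)$, and by (12), $12z\notin M(y)$ for $y\in y_i+aM(y_i)$. Thus $\omega_\Phi(y,12\Lambda hQ)>t$ on $U$. By (10), $|U|\le Ch^2/t$, and property 2 follows. ∎

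## 3. ALGORITHMS

The algorithms are recursive. The first round locates the mass roughly, Theorem 1 forms groups, and a method with one round fewer is run in every group. Grid cubes are taken half-open where necessary, so that they partition $Y$.

Let us explain how a method of accuracy $\rho$ is *run in* a Borel set $A\subset Y\cap(y+B)$. By Auerbach's lemma there is a parallelepiped $P$, symmetric about the origin, with $B\subset P\subset mB$. Identify $y+P$ affinely with $Y$ and apply the method to the conditional distribution on $A$. To do this, multiply its functions by the indicator of $A$. In its first round, ask also for the mass and the first moments of $H$ on $A$. If the mass is zero, stop.

After a supporting function at $y$ is subtracted, a convex $f$ lies between $0$ and $\omega_f(y,2mB)$ on $y+2P$. In the new coordinates its Lipschitz constant on $Y$ is therefore at most $2\omega_f(y,2mB)$. So two distributions with the same answers satisfy

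$$\Big|\int_Af\,d(H-H')\Big|\le2\rho\,H(A)\,\omega_f(y,2mB). \tag{15}$$

Put

$$\alpha_1=\max\Big\{\frac{2m}3,\ m-1\Big\},\qquad\alpha_r=\max\Big\{\frac m2,\ \frac{m-1}{2(1-2^{-r})}\Big\}\quad(r\ge2).$$

The recursion starts from an application of the standard discretization technique for widths. The case $m=1$ is in [4].

**Lemma 2.** *For $0<\varepsilon\le1$ we have $l_1(\varepsilon)\le C\varepsilon^{-\alpha_1}\ln^C(e/\varepsilon)$.*

**Proof.** Let $I_jf$ be the piecewise multilinear interpolant of $f\in\mathcal F$ on the grid of mesh $h=2^{-j}$. Take the least $n\ge1$ with $\sqrt m\,2^{-n}\le\varepsilon/4$, so that $\|f-I_nf\|_\infty\le\varepsilon/4$.

The function $I_jf-I_{j-1}f$ is determined by its vector $z$ of $N\le Ch^{-m}$ nodal values, and its uniform norm is $\|z\|_\infty$. Its value at a node $y$ is an average of numbers $-\frac12f[y,he]$ with $e\in\{0,\pm1\}^m$. Hence $\|z\|_\infty\le Ch$, and (11) gives $\|z\|_2^2\le Ch^{3-m}$.

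By the theorem of Kashin, Garnaev and Gluskin [14,15], for $1\le k\le N$ there is a $k$-dimensional subspace of $R^N$ whose $\ell_\infty$-distance from every $z$ is at most $C\|z\|_2\sqrt{\ln(2N)/k}$. Error $\varepsilon/(4n)$ at level $j$ is therefore achieved in dimension at most

$$C\min\{h^{-m},\,n^3h^{3-m}\varepsilon^{-2}\}\le Cn^3\varepsilon^{-\alpha_1}.$$

Here we use the first term for $h\ge\varepsilon^{2/3}$ and the second for $c\varepsilon\le h\le\varepsilon^{2/3}$.

The sum of these spaces and the multilinear functions approximates every $f\in\mathcal F$ uniformly within $\varepsilon/2$. Ask for a basis of this sum. ∎

The next lemma is the list recovery device used in two-stage group testing [16,17].

**Lemma 3.** *Let $Y$ be partitioned into $N\ge2$ cells, and let $k$ be a positive integer. There are at most $Ck\ln N$ unions of cells whose probabilities determine a list of fewer than $2k$ cells which contains every cell of probability greater than $1/k$.*

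**Proof.** Take $n=\lfloor2\ln N\rfloor+1$ independent uniformly random maps from the cells to $\{1,\dots,8k\}$, and ask for the probabilities of their fibers. For each map, fewer than $k$ fibers have probability above $1/k$. List the cells that lie in such a fiber for every map.

The chance that some $2k$ cells have at most $k$ images under every map is at most $N^{2k}(8e)^{kn}8^{-2kn}<1$. Fix maps for which this does not happen. ∎

**Description of Algorithm 1**

Let $m\ge3$, $r\ge2$ and $k=\lceil\varepsilon^{-\alpha_r}\rceil$. Let $h_0$ be the largest power of $1/2$ not exceeding $k^{-1/m}$.

1. In the first round, apply Lemma 3 to every dyadic grid of mesh $h$ with $\varepsilon<h\le h_0$.
2. Start from the grid of mesh $h_0$. Repeatedly divide each listed cube of side greater than $\varepsilon$ into $2^m$ cubes. Call the resulting cubes *leaves*. There are at most $Ck$ leaves of each side, and every leaf of side greater than $\varepsilon$ has probability at most $1/k$.
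3. For each $h>\varepsilon$, apply Theorem 1 to the leaves of side $h$, with
$$\pi_j=1/k,\qquad\tau=\max\{\varepsilon,\,h^{2-m}/k\},\qquad\rho(t)=\varepsilon/\min\{t,\tau\}.$$
4. In all groups simultaneously, run an optimal $(r-1)$-round method of accuracy $\rho(t_G)$. Ask also for the probabilities of the leaves of side at most $\varepsilon$.

**Theorem 2.** *Assume that $m\ge3$, $r\ge1$ and $0<\varepsilon\le1$. Then $l_r(\varepsilon)\le C\varepsilon^{-\alpha_r}\ln^C(e/\varepsilon)$.*

**Proof**

1\. We use induction on $r$, starting from Lemma 2. Consider two distributions giving the same answers in Algorithm 1. The leaves of side at most $\varepsilon$ contribute at most $C\varepsilon$ to (4).

Since $\rho(t_G)\le2\rho(t_j)$ for $j\in G$, inequalities (15) and (13) bound the contribution of the leaves of side $h>\varepsilon$ by

$$\frac Ck\sum_j\rho(t_j)t_j\le\frac{C\varepsilon}k\sum_j\Big(1+\frac{t_j-\varepsilon}\tau\Big)\le C\varepsilon.$$

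The accuracy is therefore $C\varepsilon\ln(e/\varepsilon)$.

2\. We now count moments, omitting constants and powers of $\ln(e/\varepsilon)$. Put $\alpha=\alpha_{r-1}$. The definition of $\alpha_r$ gives

$$k\ge\varepsilon^{-m/2},\qquad k^{\frac1{2\alpha}+\frac1{m-1}}\ge\varepsilon^{-1}. \tag{16}$$

In particular, $h\le\sqrt\varepsilon$. The first round, the smallest leaves and the groups of level $\varepsilon$ cost $k$.

Any other level satisfies $2\varepsilon\le t\le Ch$. Put $u=\min\{t,\tau\}$. The groups of this level cost

$$h\,t^{-(m+1)/2}(u/\varepsilon)^\alpha\le\varepsilon^{-\alpha}h\,u^{\alpha-(m+1)/2}. \tag{17}$$

If $u=\varepsilon$, this is at most $\varepsilon^{-m/2}\le k$.

Otherwise $u\le h^{2-m}/k$ and $u\le Ch$. These imply $h\le(ku)^{-1/(m-2)}$ and $u\le Ck^{-1/(m-1)}$. Substituting the bound for $h$ in (17) gives a power function of $u$, so it suffices to check the two endpoints. At $u=\varepsilon$, the value is at most $\varepsilon^{-m/2}$, by the first inequality in (16). At $u=Ck^{-1/(m-1)}$, it is at most

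$$C\varepsilon^{-\alpha}k^{1/2-\alpha/(m-1)}\le Ck,$$

by the second.

There are logarithmically many values of $h$ and $t$. Replacing $\varepsilon$ by $c\varepsilon/\ln(e/\varepsilon)$ completes the proof. ∎

Once the exponent is below $(m+1)/2$, one more round removes both the remaining power and the logarithms.

**Description of Algorithm 2**

1. In the first round, ask for the probabilities $\pi_j$ of the cubes of a dyadic grid of mesh $h\in[\sqrt\varepsilon/2,\sqrt\varepsilon]$.
2. Apply Theorem 1 with these weights and $\rho(t)=\varepsilon/t$.
3. In all groups simultaneously, run an optimal $(r-1)$-round method of accuracy $\varepsilon/t_G$.

**Theorem 3.** *Assume that $m\ge1$, $2^r\ge m+2$ and $0<\varepsilon\le1$. Then $l_r(\varepsilon)\le C\varepsilon^{-m/2}$.*

**Proof.** If $m\le2$, it suffices to take $r=2$, and $\alpha_1=2m/3<(m+1)/2$. If $m\ge3$, the inequality $2^r>m+1$ gives $\alpha_{r-1}<(m+1)/2$. By Lemma 2 or Theorem 2, there is thus an $\alpha<(m+1)/2$ such that $l_{r-1}(\rho)\le C\rho^{-\alpha}$ for $\rho\le1$.

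By (15) and (13), Algorithm 2 has accuracy $C\sum_j\pi_j\varepsilon=C\varepsilon$. The number of moments is at most

$$C\varepsilon^{-m/2}+C\sum_{i\ge1}\sqrt\varepsilon\,(2^i\varepsilon)^{-(m+1)/2}\,2^{i\alpha}\le C\varepsilon^{-m/2}.$$

It remains to rescale $\varepsilon$ by a constant. ∎

Theorems 2 and 3 prove (6) and the upper bound in (5).

## 4. DUALITY RELATIONS

For the lower bounds we must insert new mass into a distribution without altering the answers already given. The following form of moment duality states when this is possible. Let $\mu_0$ denote Lebesgue measure on $Y$.

**Lemma 4.** *Assume that*

1. *$V$ is a finite-dimensional subspace of $L_\infty(\mu_0)$ containing the constants.*
2. *$H$ is an absolutely continuous distribution which dominates a positive multiple of $\mu_0$.*
3. *$\nu\ge0$ is absolutely continuous, and $\int p\,d\nu\le\int p\,dH$ for all nonnegative $p\in V$.*

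*Then there is an absolutely continuous distribution $H'\ge\frac12H+\frac14\nu$ which has the same integrals as $H$ on $V$.*

**Proof.** Let $\mathcal M$ be the convex cone of functionals on $V$ represented by finite nonnegative absolutely continuous measures. By separation, its closure consists of the functionals that are nonnegative on all $p\ge0$.

Thus $H-\nu$ lies in the closure of $\mathcal M$. By assumption 2, $H$ lies in its interior. Their midpoint $H-\nu/2$ is then interior, and so it is represented by some absolutely continuous $G\ge0$. Take $H'=\frac12H+\frac12G+\frac14\nu$. ∎

Assumption 3 concerns functions that are controlled only in $L_1$. The next two lemmas deal with this. They use a change of density and sampling, as in [18], together with Maurey's averaging argument [19].

**Lemma 5.** *Let $\mu$ be a probability measure, and let $V\subset L_1(\mu)$ have dimension at most $l$. Then there are a basis of $V$, written as a vector function $u$, and at most $36l^2$ vectors $e_j$ such that*

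1. *$\int|u|\,d\mu\le\sqrt l$ and $|e_j|\le3\sqrt l$.*
2. *If $\int|\langle z,u\rangle|\,d\mu\le1$, then $z\in\mathrm{co}\{\pm e_j\}$.*

**Proof.** We may assume that the dimension is $l$. By Lewis's theorem [20], there is a basis with $\int uu^T|u|^{-1}d\mu=l^{-1/2}I$. Taking traces gives $\int|u|\,d\mu=\sqrt l$.

Let $\vartheta$ be the random unit vector $u/|u|$ under the probability measure $l^{-1/2}|u|\,d\mu$. Then $E\vartheta\vartheta^T=I/l$, and

$$\int|\langle z,u\rangle|\,d\mu=\sqrt l\,E|\langle z,\vartheta\rangle|\ge|z|/\sqrt l.$$

Take $N=36l^2$ independent copies $\vartheta_j$, and put $\Sigma=(l/N)\sum_j\vartheta_j\vartheta_j^T$. A variance calculation gives $E\|\Sigma-I\|\le l/\sqrt N$. The symmetrization and contraction inequalities [21] give

$$E\sup_{|z|\le\sqrt l}\sqrt l\,\Big(\frac1N\sum_j|\langle z,\vartheta_j\rangle|-E|\langle z,\vartheta\rangle|\Big)\le\frac{2l}{\sqrt N}.$$

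Both random quantities are nonnegative, so for some outcome both are at most $1/2$. Put $e_j=\frac32\sqrt l\,\Sigma^{-1}\vartheta_j$. Then

$$z=\sum_j\frac{2\sqrt l}{3N}\langle z,\vartheta_j\rangle\,e_j.$$

For $z$ as in statement 2, the absolute values of these coefficients sum to at most 1. ∎

**Lemma 6.** *Assume that*

1. *$w_1,\dots,w_n$ are independent random vectors with $E\frac1n\sum_i|w_i|^2\le S^2$, where $S>0$.*
2. *$\mathcal P\subset\mathrm{co}\{\pm e_1,\dots,\pm e_N\}$, where $|e_j|\le R$ and $R>0$.*
3. *$E\frac1n\sum_i|\langle z,w_i\rangle|\le B$ for each $z\in\mathcal P$.*
4. *$M$ is a positive integer and $2M^2\lceil RS\rceil\ln(10MNn)\le n$.*

*Then*

$$E\sup_{z\in\mathcal P}\frac1n\sum_i\min\{|\langle z,w_i\rangle|,M\}\le B+6.$$

**Proof.** Put $\phi(x)=\min\{|x|,M\}$ and $k=\lceil RS\rceil$. By symmetrization it suffices to show that

$$E\sup_{z\in\mathcal P}\frac1n\sum_i\epsilon_i\,\phi(\langle z,w_i\rangle)\le3, \tag{18}$$

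where the $\epsilon_i$ are independent random signs.

Fix the $w_i$, and give $R^n$ the norm $(\frac1n\sum x_i^2)^{1/2}$. Let $\Xi$ be the Hilbert–Schmidt norm of the map $Az=(\langle z,w_i\rangle)_i$, so that $E\Xi\le S$. By the singular value decomposition, $A=A_1+A_2$, where $A_1$ has rank at most $k$ and $\|A_2\|\le\Xi/\sqrt k$.

Each $z\in\mathcal P$ is the mean of a random vector with values $\pm e_j$. Averaging $k$ independent copies and taking second moments, we find an average $z'$ of $k$ such vectors with $\|A_2(z-z')\|\le\Xi R/k$. Hence $Az$ lies within $\Xi R/k$ of one of at most $(2N)^k$ affine subspaces, each of dimension at most $k$.

On each of these subspaces, the vector $(\lfloor\phi(x_i)\rfloor)_i$ is determined by the signs of $2Mn$ affine functions. It therefore takes at most $(4Mn+1)^k$ values. So all the vectors $(\phi(\langle z,w_i\rangle))_i$ lie within $1+\Xi R/k$ of a set of at most $(10MNn)^k$ points of $[0,M]^n$.

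The sub-Gaussian maximal inequality bounds the conditional expectation in (18) by

$$1+\Xi R/k+M\sqrt{2k\ln(10MNn)/n}.$$

Its mean is at most 3. ∎

## 5. LOWER BOUNDS AND A STOCHASTIC CONSTRUCTION

We begin with the bound that holds for any number of rounds. It uses the classical perturbation of a quadratic function by bumps (compare [6]).

**Theorem 4.** *A method using at most $l\ge1$ moments has accuracy no better than $c\,l^{-2/m}$, where $c$ depends only on $m$.*

**Proof.** Run the method on $\mu_0$. Take the least $n$ with $n^m\ge2(l+1)$. Fix a nonzero smooth function supported inside $Y$ and bounded by 1. Let $\psi_j$ be its copies, of the same height, in the $n^m$ cubes of side $1/n$.

Consider the polytope of vectors $z\in[-1,1]^{n^m}$ for which $\Psi=\sum z_j\psi_j$ is orthogonal to 1 and to all the functions asked. A vertex has at least $n^m/2$ coordinates equal to $\pm1$. For such a vertex, $H'=(1+\Psi)\mu_0$ gives the same answers as $\mu_0$.

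The function $F=n^{-2}\Psi$ has bounded first and second derivatives, so it is a difference of two convex $C$-Lipschitz functions on $Y$. Finally,

$$\int F\,d(H'-\mu_0)=n^{-2}\int\Psi^2\,d\mu_0\ge cn^{-2}.\qquad∎$$

To prove (7), we place mass in nested layers around a random surface. Each round may discover the current layer, but it cannot exclude most of the thinner layers inside it.

**Theorem 5.** *Assume that $m\ge2$, $l\ge2$, and that an $r$-round method uses fewer than $l$ moments. Then there are two distributions which give the same answers and satisfy*

$$\Delta(H,H')\ge c\,(l\ln l)^{-2(1-3^{-r})/(m-1)}.$$

**Proof**

1\. *The layers.* Put $d=m-1$ and write $y=(\xi,\eta)\in[0,1]^d\times[0,1]$. We use two constants $\delta,\kappa\in(0,1/4]$, whose values are specified in part 4. Constants $c_\delta,C_\delta$ may depend on $\delta$, while $c,C$ do not. Until the end of the proof, no constant depends on $\kappa$.

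Let $L$ be the least number of the form $j^{d3^r}$, with $j\ge2$ an integer, for which $L/\ln L\ge A_\delta l$. Here $A_\delta$ is a sufficiently large constant. Then $L\le C_\delta l\ln l$. For $s=\overline{0,r}$ put

$$n_s=L^{1-3^{-s}},\qquad\lambda_s=n_s^{-1/d},\qquad h_s=\lambda_s^2/2,$$

and let $h_{r+1}=\kappa h_r$. The grids of mesh $\lambda_s$ in $[0,1]^d$ are nested, $h_{s+1}\le h_s/4$, and

$$\sqrt{n_{s-1}/n_s}=n_s/L,\qquad s=\overline{1,r}. \tag{19}$$

A *column of level $s$* is the product of a cube of the $s$-th grid with $[0,1]$. There are $n_s$ such columns.

Set $g_0=1/2$. On each cube of the $s$-th grid, with lower corner $\xi_0$, define

$$g_{s+1}(\xi)=g_s(\xi)+h_s\big(\langle\beta,\xi-\xi_0\rangle/\lambda_s+b\big).$$

The pairs $(\beta,b)$ are uniform on $[-\frac1{4m},\frac1{4m}]^m$ and independent for all cubes and levels. Then $|g_{s+1}-g_s|\le h_s/4$, and given $g_s$, each $g_{s+1}(\xi)$ has density at most $2m/h_s$.

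Let $\mu_s$ be the uniform distribution on the layer $|\eta-g_s(\xi)|\le h_s$. For a column $i$ of level $s$, let $\mu_s^i$ and $\mu_{s+1}^i$ be the conditional distributions of $\mu_s$ and $\mu_{s+1}$ on that column.

Fix a bounded function $\psi$ supported in $[-1/4,1/4]$, with integral 1 and vanishing moments of orders $1,\dots,d$. Put $\psi_h(\eta)=h^{-1}\psi(\eta/h)$. With convolution in $\eta$, define

$$\sigma_i=\mu_{s+1}^i-\psi_{h_s}*\mu_{s+1}^i.$$

Comparing supports and densities gives

$$E(\mu_{s+1}^i\mid g_s)\le C\mu_s^i,\qquad|\psi_{h_s}*\mu_{s+1}^i|\le C\mu_s^i. \tag{20}$$

2\. *A smoothing estimate.* Let $1\le s\le r$, and fix $g_{s-1}$ and a bounded Borel function $u$. We claim that, on averaging over $g_s$ and $g_{s+1}$,

$$E\,\frac1{n_s}\sum_i\Big(\int u\,d\sigma_i\Big)^2\le C\,\frac{n_{s-1}}{n_s}\int u^2\,d\mu_{s-1}. \tag{21}$$

This is the smoothing property of the Radon transform. Put $\theta=h_s/h_{s-1}$, so that $\theta^{d/2}=n_{s-1}/n_s$. Fix a column $i$ and condition on the increment $g_{s+1}-g_s$. Rescale the base of the column to $\xi'\in[0,1]^d$, and put

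$$\eta'=\big(\eta-g_{s-1}-(g_{s+1}-g_s)\big)/h_{s-1}.$$

Let $U$ be $u$ in these coordinates, set to zero outside the part of layer $s-1$ that lies in the column. Then

$$\int u\,d\sigma_i=\iint U(\xi',\langle\beta',\xi'\rangle+b'+x)\,d\xi'\,d\gamma(x).$$

Here $\beta'=\sqrt\theta\,\beta$, and the pair $(\beta',b')$ has density at most $C\theta^{-d/2}$. The signed measure $\gamma$ is the convolution of a uniform distribution with the unit mass at zero minus $\psi_\theta$. Its Fourier transform therefore satisfies

$$|\hat\gamma(\tau)|^2\le|1-\hat\psi(\theta\tau)|^2\le C|\theta\tau|^d.$$

Apply Plancherel's theorem in $b'$, and then take $-\tau\beta'$ as a new variable. This gives

$$E\Big(\int u\,d\sigma_i\Big)^2\le C\theta^{-d/2}\iint|\hat\gamma(\tau)|^2\,|\hat U(-\tau\beta',\tau)|^2\,d\beta'\,d\tau\le C\theta^{d/2}\|U\|_2^2.$$

The number $\|U\|_2^2$ is twice the mean of $u^2$ over this part of layer $s-1$. Averaging over $i$ proves (21).

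3\. *The answers.* We construct, for $s=\overline{0,r}$, a realization of $g_s$, a Borel set $Z_s$ and an absolutely continuous distribution $H_s$. Let $V_s$ be the span of 1 and the functions asked in the first $s$ rounds when the method is run on $H_s$. We require:

(a) $H_s\ge c_\delta(\mu_0+\mu_s|_{Z_s})$ and $\mu_s(Y\setminus Z_s)\le C\delta$.

(b) With probability at least $3/4$ over $g_{s+1}$, there is a union $W$ of columns of level $s$, with $|W|\ge1-\delta$, such that

$$\int_{Z_s\cap W}p\,d\mu_{s+1}\le C_\delta\int p\,dH_s\quad\text{for all nonnegative }p\in V_s.$$

To start, choose smooth functions $\zeta_0,\zeta_1:R^d\to[0,1]$ of period 1 in each variable. Require that $\zeta_0=0$ near the faces of the unit cube, that $\zeta_0=1$ on the support of $\zeta_1$, and that $\zeta_1=1$ on all but a fraction $\delta$ of the cube. Put

$$\chi(\xi)=\prod_{s=0}^r\zeta_1(\xi/\lambda_s),\qquad Z_0=\{y:\chi(\xi)=1\},\qquad H_0=\mu_0.$$

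Since $V_0$ consists of constants, (a) and (b) hold for $s=0$.

Suppose that they hold for $s-1$. Let $V$ be the span of 1 and the functions asked in the first $s$ rounds on $H_{s-1}$. Apply Lemma 5 to the space $\{p1_{Z_{s-1}}:p\in V\}\subset L_1(\mu_{s-1})$, obtaining $u$ and the vectors $e_j$. Put $Z'=Z_{s-1}\cap\{|u|\le\sqrt l/\delta\}$. Then

$$\mu_{s-1}(Y\setminus Z')\le C\delta,\qquad\int_{Z'}|u|^2\,d\mu_{s-1}\le l/\delta.$$

By (20), (21) and Markov's inequality, each of the inequalities

$$\mu_s(Y\setminus Z')\le C\delta,\qquad E\Big(\frac1{n_s}\sum_i\Big|\int_{Z'}u\,d\sigma_i\Big|^2\ \Big|\ g_s\Big)\le C_\delta\,l\,\frac{n_{s-1}}{n_s} \tag{22}$$

holds with probability at least $3/4$. Fix a $g_s$ for which both hold and the event in (b) for $s-1$ occurs. With the corresponding $W$, put $Z_s=Z'\cap W$.

Lemma 4 gives a distribution

$$H_s\ge\tfrac12H_{s-1}+c_\delta\,\mu_s|_{Z_s} \tag{23}$$

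with the same integrals as $H_{s-1}$ on $V_{s-1}$. The first $s-1$ rounds therefore receive the same answers as before, and so $V_s=V$. Property (a) follows.

To prove (b), put $w_i=\int_{Z_s}u\,d\sigma_i$ and

$$\mathcal P=\Big\{z:\int|\langle z,u\rangle|\,d\mu_{s-1}\le1,\ \int_{Z_s}|\langle z,u\rangle|\,d\mu_s\le1\Big\}.$$

We check the assumptions of Lemma 6. With $g_s$ fixed, the $w_i$ are independent. Every column of level $s$ lies inside or outside $W$, so each $w_i$ is either zero or the vector appearing in (22). By (19), we may take $S=C_\delta\sqrt l\,n_s/L$. Lemma 5 gives $R=3\sqrt l$ and $N\le36l^2$, and (20) gives $B=C$.

Take $M=\lceil8(B+6)/\delta\rceil$. We have

$$\lceil RS\rceil\le1+C_\delta\,l\,n_s/L,\qquad L^{2/3}\le n_s\le L.$$

Hence assumption 4 holds if $A_\delta$ is large enough.

By Lemma 6 and Markov's inequality, the following is true with probability at least $3/4$: for every $z\in\mathcal P$, at most $\delta n_s/2$ indices satisfy $|\langle z,w_i\rangle|\ge M$.

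In this event, apply the minimax theorem to the compact convex set $\mathcal P$ and the polytope of weights $\pi\in[0,1]^{n_s}$ with $\sum(1-\pi_i)\le\delta n_s/2$. It gives a single $\pi$ such that

$$\frac1{n_s}\sum_i\pi_i\langle z,w_i\rangle\le M\quad\text{for all }z\in\mathcal P.$$

Let $W'$ be the union of the columns with $\pi_i\ge1/2$. Then $|W'|\ge1-\delta$.

Now let $p\in V$ be nonnegative, with $\int p\,dH_s\le c_\delta$. If $c_\delta$ is small enough, then (23) and (a) for $s-1$ show that $p1_{Z_{s-1}}=\langle z,u\rangle$ for some $z\in\mathcal P$. By the second inequality in (20),

$$\frac12\int_{Z_s\cap W'}p\,d\mu_{s+1}\le\frac1{n_s}\sum_i\pi_i\int_{Z_s}p\,d\mu_{s+1}^i\le M+C.$$

By homogeneity this is (b), and the induction is complete.

4\. *Two distributions with the same answers.* Put $h=h_{r+1}$. By (20), the density bound for $g_{r+1}(\xi)$ and Markov's inequality, we can choose $g_{r+1}$ so that the event in (b) for $s=r$ occurs and

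$$\mu_{r+1}(Y\setminus Z_r)\le C\delta,\qquad H_r\{|\eta-g_{r+1}(\xi)|\le2h\}\le C\kappa.$$

The constant $\delta$ is chosen so small that this implies $\mu_{r+1}(Z_r\cap W)\ge1/2$. Lemma 4 gives a distribution $H'\ge c_\delta\,\mu_{r+1}|_{Z_r\cap W}$ whose answers agree with those of $H_r$ in all $r$ rounds.

Define

$$g(\xi)=\tfrac12+\sum_{s=0}^r\zeta_0(\xi/\lambda_s)\big(g_{s+1}(\xi)-g_s(\xi)\big),$$

$$F(y)=\max\{0,\ 2h\chi(\xi)-|\eta-g(\xi)|\}.$$

Wherever $\chi>0$ we have $g=g_{r+1}$. Since $Z_r\subset Z_0$, it follows that $F\ge h$ on the part of layer $r+1$ that lies in $Z_r$. Consequently

$$\int F\,dH'\ge c_\delta h,\qquad\int F\,dH_r\le C\kappa h.$$

These constants do not depend on $\kappa$, so $\kappa$ can be fixed in advance to make the difference at least $c_\delta h/2$.

Since $h_s=\lambda_s^2/2$, the first and second derivatives of $g$ and $h\chi$ are bounded by $C_\delta$. Hence the three functions

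$$f_j(y)=|\eta-g(\xi)+2jh\chi(\xi)|+C_\delta|\xi|^2,\qquad j=-1,0,1,$$

are convex on $Y$, each being a maximum of two convex functions, and their Lipschitz constants are bounded. Moreover, $F=\frac12f_{-1}+\frac12f_1-f_0$.

As $\delta$ and $\kappa$ depend only on $m$ and $r$, we conclude that

$$\Delta(H_r,H')\ge c\,h_r=\tfrac c2\,L^{-2(1-3^{-r})/d}.$$

Since $L\le Cl\ln l$, the theorem is proved. ∎

Theorem 4 gives the lower bound in (5), and Theorem 5 gives (7). Together with Theorem 3, they establish (8).

**Example.** Let $m=10$. Up to logarithms, the number of moments needed with two rounds lies between $\varepsilon^{-81/16}$ and $\varepsilon^{-6}$. Four rounds attain the order $\varepsilon^{-5}$, and no number of rounds improves it.
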